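\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide,amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newcommand{\jump}[1]{[\![#1]\!]}
\newcommand{\avg}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\Uad}{U^{\mathrm{ad}}}
\newcommand{\Uadh}{U^{\mathrm{ad}}_h}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bW}{\mathbf{W}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp Convergence Rates of a Local Discontinuous Galerkin Method for Dirichlet Boundary Control on Convex Polygons}
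\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the piecewise linear local discontinuous Galerkin discretization of box constrained $L^2$-Dirichlet boundary control of a convection-diffusion equation, for which the order $1/2$ was obtained by Benner, Hinze, and Y\"ucel. The diffusion coefficient is fixed, the meshes are quasi-uniform, and the domain is a convex polygon with largest angle $\theta$. For desired states in $H^t$ with $t>1/2$, we prove that the control converges in $L^2$ with order $\min\{1,\pi/\theta-1/2\}$. The state converges with order $\min\{3/2,\pi/\theta\}$ if the bounds are met nondegenerately at no more than finitely many points, near which the desired state is bounded. A factor $|\ln h|^{1/2}$ occurs only for $\theta=2\pi/3$. For the Laplace operator on any convex polygon, we construct data and meshes for which both estimates are attained, including the logarithm. We also show that the estimate for the state can fail without nondegeneracy.
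\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb{R}^2$ be a convex polygon with boundary $\Gamma$ and largest interior angle $\theta$, and set $\lambda:=\pi/\theta$. This paper deals with the control problem
\begin{equation}\label{p1}
\underset{u\in\Uad}{\text{minimize}}\quad J(y,u):=\frac12\|y-y^d\|_{0,\Omega}^2+\frac{\omega}{2}\|u\|_{0,\Gamma}^2
\end{equation}
subject to
\begin{equation}\label{p2}
\nabla\cdot(-\epsilon\nabla y+\beta y)+\alpha y=f\quad\text{in }\Omega,\qquad y=u\quad\text{on }\Gamma,
\end{equation}
where
\[
\Uad:=\{v\in L^2(\Gamma):\ u_a\le v\le u_b\text{ a.e. on }\Gamma\},\qquad -\infty\le u_a<u_b\le\infty .
\]
Benner, Hinze, and Y\"ucel \cite{BHY} discretize \eqref{p2} by the local discontinuous Galerkin (LDG) method with piecewise linear potential and flux. The control is either treated by variational discretization \cite{Hinze} or taken discontinuous and piecewise linear. From their Theorems 4.1 and 4.2 they deduce
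\[
\|u-u_h\|_{0,\Gamma}+\|y-y_h\|_{0,\Omega}\lesssim h^{1/2},
\]
assuming that a low regularity $L^2$ estimate known for hybridizable discontinuous Galerkin (HDG) methods carries over to the LDG method. Their bound does not improve for smoother data, although their smooth test example with $\epsilon=1$ shows the orders $1$ for the control and $3/2$ for the state.

\paragraph*{Contribution:} We determine the convergence rates of this method on quasi-uniform meshes, for fixed $\epsilon$ and both control discretizations. For $y^d\in H^t(\Omega)$ with some $t>1/2$ they are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc}
 & $\theta<2\pi/3$ & $\theta=2\pi/3$ & $\theta>2\pi/3$\\ \hline
$\|u-u_h\|_{0,\Gamma}$ (Theorem \ref{thm:control}) & $h$ & $h|\ln h|^{1/2}$ & $h^{\lambda-1/2}$\\
$\|y-y_h\|_{0,\Omega}$ (Theorem \ref{thm:state}) & $h^{3/2}$ & $h^{3/2}|\ln h|^{1/2}$ & $h^{\lambda}$
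\end{tabular}
\end{center}
The first row needs no information on the active set. The second row holds without bounds. With bounds, it holds if they are met nondegenerately at no more than finitely many points, near which $y^d$ is bounded (Assumption \ref{ass:contact}). These points may be vertices of $\Omega$. Both theorems also give rates for rougher $y^d$.

Theorem \ref{thm:sharp} shows that, for the Laplace operator on any convex polygon, the entries of the table are attained for suitable data and quasi-uniform meshes. Theorem \ref{thm:degenerate} shows that the second row is false without a condition on the active set.

\medskip
Most earlier work concerns continuous linear elements and the Laplace operator. Casas and Raymond \cite{CR} obtained all orders below $\min\{1,\lambda/2\}$ for the control. Apel, Mateos, Pfefferer, and R\"osch \cite{AMPR} raised this, on general quasi-uniform meshes, to all orders $s\le1$ with $s<\lambda-1/2$. Their Theorem 4.1 contains a factor $|\ln h|$ for $3/2<\lambda\le2$. They also treat control constraints, nonconvex polygons, and superconvergent meshes. Pfefferer and Vexler \cite{PV} proved comparable rates on convex polyhedra. In \cite{CR,AMPR} the estimate for the state has the same order as that for the control. May, Rannacher, and Vexler \cite{MRV} obtained all orders below $\min\{3/2,(1+\lambda)/2\}$ for the state. Their duality argument is for problems without bounds, a restriction pointed out in \cite{AMPR,PW}. The exponent $\min\{3/2,\lambda\}$ in the table is larger for $\lambda<2$. We are not aware of an earlier proof of a half order gain for the state under control constraints.

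For unconstrained problems, HDG methods with linear fluxes and quadratic potentials reach all orders below $\min\{3/2,\lambda-1/2\}$ for the control \cite{HDG1,HDG2}; see also \cite{CMZ}. By Theorem \ref{thm:sharp}, no order above one holds for the LDG method on general quasi-uniform meshes, even for smooth solutions.

Our main tool is a localized error estimate for the boundary flux (Theorem \ref{thm:flux}). Flux estimates for linear elements, with logarithmic factors, are given in \cite{HMW,LM,PW}. Weights built from the distance to the boundary are used in \cite{HMW,PW,PV}. In particular, we take from the $L^2$ analysis of Horger, Melenk, and Wohlmuth \cite{HMW} the idea of pairing an interpolation error with the Galerkin error of a dual problem under reciprocal weights. Weighted energy estimates belong to the local error analysis of Nitsche and Schatz \cite{NS}. The use of negative norms for the state goes back to \cite{MRV}. The comparison with a superclose control under a condition on the active set is in the spirit of Meyer and R\"osch \cite{MR}.

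Section \ref{sec:reg} contains the optimality system and weighted bounds for the adjoint state. Section \ref{sec:ldg} describes the method. The upper bounds are proved in Section \ref{sec:est} and the lower bounds in Section \ref{sec:lower}. Section \ref{sec:concl} concludes.

\section{Regularity and optimality system}\label{sec:reg}

We write $\|\cdot\|_{s,X}$ and $|\cdot|_{s,X}$ for the norm and seminorm of $H^s(X)$, and $\|\cdot\|_{\infty,X}$ for the norm of $L^\infty(X)$. The $L^2$ inner products over two- and one-dimensional sets are $(\cdot,\cdot)_X$ and $\langle\cdot,\cdot\rangle_X$. The notation $a\lesssim b$ means $a\le Cb$, and $a\simeq b$ means $a\lesssim b\lesssim a$. The constant $C$ may depend on $\Omega$, on the data including $\epsilon$, and on the mesh regularity constants, but not on $h$. Throughout, $h\le1/2$ is sufficiently small.

\begin{assumption}\label{ass:data}
The constants $\epsilon$ and $\omega$ are positive, $\beta\in W^{1,\infty}(\Omega)^2$ with $\nabla\cdot\beta=0$, $0\le\alpha\in L^\infty(\Omega)$, and $f,y^d\in L^2(\Omega)$.
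\end{assumption}

This is the setting of \cite{BHY}, and it is in force in the whole paper. Let $\rho:=\dist(\cdot,\Gamma)$, and let $\Gamma_i$ be the sides of $\Omega$. At the $j$th vertex we have the angle $\theta_j$, the exponent $\lambda_j:=\pi/\theta_j>1$, polar coordinates $(r_j,\varphi_j)$, and a smooth radial cutoff function $\chi_j$ with small support.

By convexity \cite{Grisvard}, the operators
\[
A:=-\epsilon\Delta+\beta\cdot\nabla+\alpha,\qquad A^*:=-\epsilon\Delta-\beta\cdot\nabla+\alpha
\]
are isomorphisms from $H^2(\Omega)\cap H^1_0(\Omega)$ onto $L^2(\Omega)$. The very weak solution of \eqref{p2} with boundary datum $v$ is $y(v)=Sv+y(0)$. Here $y(0)=A^{-1}f$, and $S:L^2(\Gamma)\to L^2(\Omega)$ is defined through its adjoint,
\[
S^*A^*\zeta=-\epsilon\,\partial_n\zeta,\qquad \zeta\in H^2(\Omega)\cap H^1_0(\Omega).
\]

For such $\zeta$ and a constant vector $\bb$, the trace of $\bb\cdot\nabla\zeta\in H^1(\Omega)$ is $(\bb\cdot\bn)\partial_n\zeta$. The values of $\bb\cdot\bn$ on two adjacent sides can be prescribed freely. With the values $(1,1)$, the trace and Poincar\'e inequalities give
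\begin{equation}\label{osc}
\inf_{c\in\mathbb{R}}\|\partial_n\zeta-c\|_{0,\Gamma\cap B(x,r)}\lesssim r^{1/2}|\zeta|_{2,\Omega\cap B(x,r)}\qquad\text{for $x\in\Gamma$ and small $r$.}
\end{equation}
With the values $(1,0)$ and a partition of unity, we obtain the bound for the first term in
\begin{equation}\label{trace}
\|1_{\Gamma_i}\partial_n\zeta\|_{1/2,\Gamma}+\|r_j^{-1/2}\partial_n\zeta\|_{0,\Gamma}+\|\partial_n\zeta\|_{L^p(\Gamma)}\lesssim\|\zeta\|_{2,\Omega},\qquad p<\infty .
\end{equation}
The second term is controlled by the Slobodeckij integrals of the first over pairs of adjacent sides, and the third by the Sobolev embedding.

Let $\cP$ be the pointwise projection onto $[u_a,u_b]$. The unique solution $(y,u)$ of \eqref{p1}--\eqref{p2} and the adjoint state $z\in H^2(\Omega)\cap H^1_0(\Omega)$ are characterized by
\begin{equation}\label{opt}
y=y(u),\qquad A^*z=y-y^d,\qquad u=\cP g,\qquad g:=\frac{\epsilon}{\omega}\partial_nz=-\frac1\omega S^*(y-y^d);
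\end{equation}
see \cite{BHY,CR}. By \eqref{trace} we have $u\in H^{1/2}(\Gamma)$, and hence $y\in H^1(\Omega)$.

\begin{assumption}\label{ass:t}
We have $y^d\in H^t(\Omega)$, where $0\le t<1$, $t\ne1/2$, and $t\ne\lambda_j-1$ for all $j$.
\end{assumption}

The excluded values can be avoided by decreasing $t$ slightly. We set
\[
\mu(h):=\begin{cases}h|\ln h|^{1/2}&\text{if }\lambda=3/2\text{ and }t>1/2,\\ h^{\min\{1,\ t+1/2,\ \lambda-1/2\}}&\text{otherwise,}\end{cases}
\qquad\gamma:=\min\{t,\lambda-1\}.
\]

We use two classical decompositions \cite{Grisvard,Dauge}. Let $\zeta\in H^1_0(\Omega)$. If $\Delta\zeta\in H^t(\Omega)$ with $t$ as above, then
\begin{equation}\label{decomp}
\zeta=\zeta_R+\sum_jc_js_j,\qquad s_j:=\chi_jr_j^{\lambda_j}\sin(\lambda_j\varphi_j),
\end{equation}
where $\zeta_R\in H^{2+t}(\Omega)$ and the sum runs over $\lambda_j<1+t$. If $\Delta\zeta\in L^p(\Omega)$ with $2<p<\infty$ and $2-2/p\ne\lambda_j$ for all $j$, then \eqref{decomp} holds with $\zeta_R\in W^{2,p}(\Omega)$ and the sum over $\lambda_j<2-2/p$.

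The errors will be expressed in terms of
\[
\eta_h(\zeta):=h^{1/2}\big\|(1+\rho/h)^{-3/4}\nabla^2\zeta\big\|_{0,\Omega},\qquad
\nu_h(\zeta;x):=\big\|(1+|\cdot-x|/h)^{-1}\nabla^2\zeta\big\|_{0,\Omega}\quad(x\in\Gamma).
\]

\begin{lemma}\label{lem:reg}
Under Assumption \ref{ass:t} we have $\eta_h(z)\lesssim\mu(h)$ and $\sup_{x\in\Gamma}\nu_h(z;x)\lesssim h^\gamma$.
\end{lemma}

\begin{proof}
The case $t=0$ is trivial, so let $t>0$. In $\epsilon\Delta z=\alpha z-\beta\cdot\nabla z-y+y^d$, only the term $\alpha z$ may fail to lie in $H^t(\Omega)$. We remove it first.

Take a Whitney decomposition \cite[Chapter VI]{Stein} of $\Omega$ into squares $Q$ of side $l_Q$. The slightly dilated squares $Q^*$ have bounded overlap, and $\rho\simeq l_Q$ on $Q^*$. Put $F:=\alpha z/\epsilon$ and let $W_Q\in H^1_0(Q^*)$ solve $\Delta W_Q=1_QF$. Then $|W_Q|_{n,Q^*}\lesssim l_Q^{2-n}\|F\|_{0,Q}$ for $n\le2$. Let $W:=\sum_Q\chi_QW_Q$, with scaled cutoff functions $\chi_Q\in C_c^\infty(Q^*)$ equal to one on $Q$. Since $\Delta W-F=\sum_Q(2\nabla\chi_Q\cdot\nabla W_Q+W_Q\Delta\chi_Q)$, Hardy's inequality gives
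\[
\|\rho^{-1}\nabla^2W\|_{0,\Omega}+\|\Delta W-F\|_{1,\Omega}\lesssim\|\rho^{-1}F\|_{0,\Omega}\lesssim\|z\|_{1,\Omega}.
\]
Thus $W\in H^2_0(\Omega)$, $\eta_h(W)\lesssim h^{5/4}$, and $\nu_h(W;x)\lesssim h$. Moreover, \eqref{decomp} applies to $\zeta=z-W$.

Consider the regular part. If $t<1/2$, the inequality $\|\rho^{-t}v\|_{0,\Omega}\lesssim\|v\|_{t,\Omega}$ of \cite[Theorem 1.4.4.3]{Grisvard} gives $\eta_h(\zeta_R)\lesssim h^{t+1/2}$. If $t>1/2$, the $L^2$ norms of $\nabla^2\zeta_R$ on lines parallel to a side are uniformly bounded. As $\rho$ is the minimum of the distances to the lines through the sides, and $\int_0^\infty(1+s/h)^{-3/2}ds=2h$, we get $\eta_h(\zeta_R)\lesssim h$. Further, H\"older's inequality yields
\begin{equation}\label{nuLp}
\nu_h(\zeta_R;x)\lesssim h^{1-2/p}\|\nabla^2\zeta_R\|_{L^p(\Omega)},\qquad 2<p<\infty,
\end{equation}
and $H^t(\Omega)\subset L^p(\Omega)$ for $1-2/p=t$.

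For the singular functions we have $1<\lambda_j<2$ and $|\nabla^2s_j|\lesssim r_j^{\lambda_j-2}$. The integral of $(1+\rho/h)^{-3/2}$ over the arc $\{r_j=r\}$ is at most $C\min\{r,h\}$. Hence
\[
\eta_h(s_j)^2\lesssim h\int_0^1\min\{r,h\}\,r^{2\lambda_j-4}\,dr .
\]
This is of order $h^{2\lambda_j-1}$, $h^2|\ln h|$, or $h^2$ if $\lambda_j$ is less than, equal to, or greater than $3/2$. Finally, the rearrangement inequality and scaling give
\begin{equation}\label{nus}
\nu_h(s_j;x)^2\lesssim\int_0^\infty(1+r/h)^{-2}r^{2\lambda_j-3}\,dr\lesssim h^{2\lambda_j-2}.
\end{equation}
Adding the contributions proves the lemma.
\end{proof}

For $t>0$, Lemma \ref{lem:reg}, \eqref{osc}, and Campanato's criterion show that $g\in C^{0,\gamma}(\Gamma)$. By \eqref{trace}, $g$ then vanishes at the vertices. We define
\[
d:=\min\{|g-u_a|,|g-u_b|\},\qquad Z:=\{x\in\Gamma:\ d(x)=0\}.
\]
The next condition is needed only for the higher order of the state.

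\begin{assumption}\label{ass:contact}
One of the following holds.
\begin{enumerate}
\item[(i)] There are no bounds, that is, $u_a=-\infty$ and $u_b=\infty$.
\item[(ii)] Assumption \ref{ass:t} holds with $t>0$, and $Z$ is finite or empty. In a neighborhood of $Z$, the function $y^d$ is bounded and $d\ge c\dist(\cdot,Z)^m$ for some $c>0$ and $1\le m<2$.
\end{enumerate}
\end{assumption}

The case $m=1$ corresponds to $g$ meeting the bounds transversally.

\begin{lemma}\label{lem:contact}
Let Assumption \ref{ass:contact}(ii) hold, let $x_0\in Z$, and let $2<p<\infty$ with $2-2/p\neq\lambda_j$ for all $j$. Then $\nu_h(z;x)\lesssim h^{\gamma_0}$ for all $x\in\Gamma$ near $x_0$, where either
\begin{enumerate}
\item[(a)] $\gamma_0=1-2/p$, or
\item[(b)] $x_0$ is the $j$th vertex, $\gamma_0=\lambda_j-1<1$, and $d\gtrsim r_j^{\gamma_0}$ near $x_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi$ be a cutoff function with small support that equals one near $x_0$. Since $y$ and $\nabla z$ are in $H^1$, we have $\Delta(\chi z)\in L^p(\Omega)$, and we apply \eqref{decomp} to $\chi z$. The part of $\Omega$ at a fixed distance from $x$ contributes $O(h)$ to $\nu_h(z;x)$. If no singular function is present at $x_0$, then \eqref{nuLp} gives (a).

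Otherwise $x_0$ is a vertex with $c_j\ne0$ and $\lambda_j-1<1-2/p$, and \eqref{nuLp} and \eqref{nus} give the bound for $\nu_h$. The function $\zeta_R\in C^{1,1-2/p}(\overline\Omega)$ vanishes on both sides at $x_0$, so $|\nabla\zeta_R|\lesssim r_j^{1-2/p}$. As $|\partial_ns_j|=\lambda_jr_j^{\lambda_j-1}$ near $x_0$, we get $|g|\gtrsim r_j^{\lambda_j-1}$ there. Finally, $g(x_0)=0$ is one of the bounds, so $d=|g|$ near $x_0$.
\end{proof}

\section{Local discontinuous Galerkin formulation}\label{sec:ldg}

Let $\{\cT_h\}$ be a shape-regular family of conforming triangulations with element diameters $h_K\le h$ and edge lengths $h_E$. Let $h_\cT$ be the function equal to $h_K$ on $K$. We assume quasi-uniformity, $h_K\simeq h$. It is not used in Lemmas \ref{lem:form} and \ref{lem:weight}, which will matter in Section \ref{sec:lower}.

The space $V$ consists of the elementwise $H^1$ functions, $V_h$ of the elementwise affine functions, and $U_h$ of the edgewise affine functions on $\Gamma$. No continuity is imposed. We set $\bW_h:=V_h^2$. We write $\Pi_h$ for the $L^2(\Gamma)$ projection onto $U_h$, $I_h$ for the continuous nodal interpolant, and $\nabla_h$ for the elementwise gradient. On an edge shared by $K$ and $K'$, the mean value is $\avg{\cdot}$, and
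\[
\jump{w}=w_K\bn_K+w_{K'}\bn_{K'},\qquad \jump{\br}=\br_K\cdot\bn_K+\br_{K'}\cdot\bn_{K'},\qquad \br^\star:=\avg{\br}-\mathbf{C}_{12}\jump{\br}.
\]
Here $\mathbf{C}_{12}$ is constant on each edge and uniformly bounded, which includes the choice in \cite{BHY}. On $\Gamma$ we put $\jump{w}=w\bn$ and $\br^\star=\br$.

Given $v\in L^2(\Gamma)$, the LDG solution $(y_h(v),\bq_h)\in V_h\times\bW_h$ satisfies, on each $K$ and for all $(\phi,\br)\in V_h\times\bW_h$,
\begin{align*}
(\bq_h,\br)_K-(\epsilon^{1/2}y_h,\nabla\cdot\br)_K+\langle\epsilon^{1/2}\widehat y_h,\br\cdot\bn\rangle_{\partial K}&=0,\\
-(\epsilon^{1/2}\bq_h+\beta y_h,\nabla\phi)_K+(\alpha y_h,\phi)_K+\langle(\epsilon^{1/2}\widehat\bq_h+\beta y_h^{\mathrm{up}})\cdot\bn,\phi\rangle_{\partial K}&=(f,\phi)_K .
\end{align*}
The upwind value $y_h^{\mathrm{up}}$ equals $v$ on the inflow boundary. With $C_{11}=\epsilon/h_E$, the other fluxes are
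\begin{align*}
\widehat y_h&=\avg{y_h}+\mathbf{C}_{12}\cdot\jump{y_h},&\widehat\bq_h&=\bq_h^\star+C_{11}\jump{y_h}&&\text{on interior edges},\\
\widehat y_h&=v,&\widehat\bq_h&=\bq_h+C_{11}(y_h-v)\bn&&\text{on }\Gamma .
\end{align*}

\begin{remark}
In \cite{BHY} the terms with $C_{11}$ are printed with the opposite sign. Since $\bq_h$ approximates $-\epsilon^{1/2}\nabla y$, the sign above is the stabilizing one. It gives the method of \cite{CCPS}, whose well-posedness and error estimates are used in \cite{BHY}.
\end{remark}

We eliminate $\bq_h$ by a lifting, as in \cite{ABCM}. For a vector field $\mathbf j$ on the edges, define $\cL\mathbf j\in\bW_h$ by $(\cL\mathbf j,\br)_\Omega=\sum_E\langle\mathbf j,\br^\star\rangle_E$ for all $\br\in\bW_h$. Put $Gw:=\nabla_hw-\cL\jump{w}$. The first equation says that $\bq_h=-\epsilon^{1/2}(Gy_h+\cL(1_\Gamma v\bn))$. After integration by parts in the convective term, the second becomes
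\begin{equation}\label{primal}
B(y_h(v),\phi)=(f,\phi)_\Omega+\langle v,N_h\phi\rangle_\Gamma\qquad\forall\phi\in V_h .
\end{equation}
Here, with $\tau:=\epsilon^{1/2}C_{11}$ and $\beta^-:=\max\{-\beta\cdot\bn,0\}$,
\[
N_h\phi:=(\tau+\beta^-)\phi-\epsilon\,G\phi\cdot\bn ,
\]
and $B:=\sum_KB_K$ is defined on $V\times V$ by
\[
B_K(w,\phi):=\epsilon(Gw,G\phi)_K+(\beta\cdot\nabla w+\alpha w,\phi)_K-\langle\beta\cdot\jump{w},\phi_K\rangle_{\partial K^-}+\sum_{E\subset\partial K}\frac{1}{n_E}\langle\tau\jump{w},\jump{\phi}\rangle_E .
\]
In this formula $\partial K^-$ is the inflow part of $\partial K$, and $n_E$ is the number of triangles containing $E$. We use the norms
\[
\tn{w}_K^2:=\|w\|_{1,K}^2+h_K^{-1}\|\jump{w}\|_{0,\partial K}^2,\qquad\tn{w}^2:=\sum_K\tn{w}_K^2 .
\]

For $\psi\in H^2(\Omega)$, let $\psi_h$ be the LDG solution with source $A\psi$ and boundary datum $\psi|_\Gamma$, and put $e_\psi:=\psi_h-\psi$. For $w\in V$ we define
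\[
\cR(w,\psi):=\epsilon(\cL\jump{w},\nabla\psi)_\Omega-\epsilon\sum_E\langle\jump{w},\nabla\psi\rangle_E,\qquad
\Lambda(w,\psi):=B(w,\psi-I_h\psi)+\cR(w,\psi).
\]

\begin{lemma}\label{lem:form}
On shape-regular meshes, the following hold for $w,\phi\in V$:
\begin{gather}
|B_K(w,\phi)|\lesssim\tn{w}_K\tn{\phi}_K,\qquad B(w,w)\gtrsim\tn{w}^2,\label{coercive}\\
|\cR(w,\psi)|\lesssim\sum_Kh_K^{n-1}|\psi|_{n,K}\tn{w}_K\qquad(\psi\in H^n(\Omega),\ n=2,3),\label{Rbound}\\
|\Lambda(w,\psi)|\lesssim\sum_Kh_K|\psi|_{2,K}\tn{w}_K\qquad(\psi\in H^2(\Omega)).\label{Lbound}
\end{gather}
In particular, \eqref{primal} is uniquely solvable. For $\psi\in H^2(\Omega)$, $\phi_h\in V_h$, and $\zeta\in H^2(\Omega)\cap H^1_0(\Omega)$,
\begin{equation}\label{identities}
B(e_\psi,\phi_h)=\cR(\phi_h,\psi),\qquad(e_\psi,A^*\zeta)_\Omega=\Lambda(e_\psi,\zeta).
\end{equation}
\end{lemma}

\begin{proof}
The inverse trace inequality gives $\|\cL\jump{w}\|_{0,K}\lesssim h_K^{-1/2}\|\jump{w}\|_{0,\partial K}$. Together with the trace inequality, this bounds $B_K$. The convective terms in $B(w,w)$ add up to $\frac12\sum_E\int_E|\beta\cdot\bn||\jump{w}|^2\ge0$. Hence $B(w,w)$ controls $Gw$ and the scaled jumps, and therefore $\nabla_hw$. The broken Poincar\'e inequality $\|w\|_{0,\Omega}^2\lesssim\|\nabla_hw\|_{0,\Omega}^2+\sum_Eh_E^{-1}\|\jump{w}\|_{0,E}^2$ of \cite{Brenner} completes the proof of \eqref{coercive}.

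Let $\br$ be the $L^2$ projection of $\nabla\psi$ onto $\bW_h$. Then $\cR(w,\psi)=\epsilon\sum_E\langle\jump{w},(\br-\nabla\psi)^\star\rangle_E$ and $\|\br_K-\nabla\psi\|_{0,\partial K}\lesssim h_K^{n-3/2}|\psi|_{n,K}$. This proves \eqref{Rbound}. Estimate \eqref{Lbound} follows because $\tn{\psi-I_h\psi}_K\lesssim h_K|\psi|_{2,K}$.

Elementwise integration by parts yields
\begin{align*}
B(\psi,\phi_h)-\langle\psi,N_h\phi_h\rangle_\Gamma&=\epsilon(\nabla\psi,G\phi_h)_\Omega+(\beta\cdot\nabla\psi+\alpha\psi,\phi_h)_\Omega=(A\psi,\phi_h)_\Omega-\cR(\phi_h,\psi),\\
B(w,\zeta)&=(w,A^*\zeta)_\Omega-\cR(w,\zeta).
\end{align*}
The first line gives the first identity in \eqref{identities}. Since $\jump{I_h\zeta}=0$ on all edges, it implies $B(e_\psi,I_h\zeta)=0$. The second line with $w=e_\psi$ now gives the second identity.
\end{proof}

The discrete control problem is to minimize $J(y_h(v),v)$ over $\Uadh$. We take $\Uadh=\Uad$ for the variational discretization and $\Uadh=\Uad\cap U_h$ for the full discretization. Write $y_h(v)=S_hv+y_h(0)$, and let $\cP_h$ be the $L^2(\Gamma)$ projection onto $\Uadh$. The unique minimizer $u_h$ and its state $y_h:=y_h(u_h)$ are characterized by
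\begin{equation}\label{opth}
u_h=\cP_hg_h,\qquad g_h:=-\frac1\omega S_h^*(y_h-y^d).
\end{equation}
By \eqref{primal},
\begin{equation}\label{adjh}
S_h^*w=N_h\zeta_h,\qquad\text{where }\zeta_h\in V_h\text{ solves }B(\phi,\zeta_h)=(w,\phi)_\Omega\quad\forall\phi\in V_h .
\end{equation}
In both cases $\cP_h$ acts edge by edge, is nonexpansive in each $L^2(E)$, and agrees with $\cP$ on constants. For the full discretization, $\cP_h=\cP_h\Pi_h$.

\section{Error estimates}\label{sec:est}

We first estimate the error of the discrete adjoint flux, and then pass to the control and the state. A \emph{weight} is a function $\sigma\ge h$ on $\overline\Omega$ with Lipschitz constant at most one. Its value $\sigma_K$ at the barycenter of $K$ is comparable to its values on $K$ and on the neighbors of $K$. We set $\tn{w}_\sigma^2:=\sum_K\sigma_K^2\tn{w}_K^2$.

\begin{lemma}\label{lem:weight}
On shape-regular meshes, for every weight $\sigma$ and every $\psi\in H^2(\Omega)$,
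\begin{equation}\label{weighted}
\|e_\psi\|_{0,\Omega}\lesssim h\|h_\cT\nabla^2\psi\|_{0,\Omega},\qquad\tn{e_\psi}_\sigma\lesssim\|\sigma h_\cT\nabla^2\psi\|_{0,\Omega}.
\end{equation}
Consequently, for $\zeta\in H^2(\Omega)\cap H^1_0(\Omega)$,
\begin{equation}\label{product}
|(e_\psi,A^*\zeta)_\Omega|\lesssim h^2\|\sigma\nabla^2\psi\|_{0,\Omega}\|\sigma^{-1}\nabla^2\zeta\|_{0,\Omega}.
\end{equation}
The constants do not depend on $\sigma$.
\end{lemma}

\begin{proof}
Let $\xi:=\psi_h-I_h\psi$ and $Y:=\|\sigma h_\cT\nabla^2\psi\|_{0,\Omega}$. By Lemma \ref{lem:form},
\begin{equation}\label{xi}
|B(\xi,\phi)|=|B(\psi-I_h\psi,\phi)+\cR(\phi,\psi)|\lesssim\sum_Kh_K|\psi|_{2,K}\tn{\phi}_K\qquad\forall\phi\in V_h .
\end{equation}
The choice $\phi=\xi$ leads to $\tn{e_\psi}\lesssim\|h_\cT\nabla^2\psi\|_{0,\Omega}$. Taking $A^*\zeta=e_\psi$ in \eqref{identities} and using \eqref{Lbound}, we get the first estimate in \eqref{weighted}. Since $\sigma\ge h$, it implies $\|\xi\|_{0,\Omega}\lesssim Y$.

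Let $\bar\sigma$ be equal to $\sigma_K$ on $K$, so that $\bar\sigma^2\xi\in V_h$. Let $\Omega_K$ be the union of $K$ and its edge neighbors $K'$. For $n=1,2$, the function $(\bar\sigma^n-\sigma_K^n)\xi$ vanishes on $K$, and $|\sigma_{K'}^n-\sigma_K^n|\lesssim h_K\sigma_K^{n-1}$. The inverse trace inequality thus gives
\begin{equation}\label{comm}
\tn{(\bar\sigma^n-\sigma_K^n)\xi}_K\lesssim\sigma_K^{n-1}\|\xi\|_{0,\Omega_K}.
\end{equation}
Hence both $B_K(\bar\sigma\xi,\bar\sigma\xi)$ and $B_K(\xi,\bar\sigma^2\xi)$ differ from $\sigma_K^2B_K(\xi,\xi)$ by at most
\[
C\|\xi\|_{0,\Omega_K}\big(\sigma_K\tn{\xi}_K+\|\xi\|_{0,\Omega_K}\big).
\]
By \eqref{comm} and coercivity, and then by \eqref{xi} and \eqref{comm},
\[
\tn{\xi}_\sigma^2\lesssim B(\bar\sigma\xi,\bar\sigma\xi)+Y^2\lesssim|B(\xi,\bar\sigma^2\xi)|+Y(\tn{\xi}_\sigma+Y)\lesssim Y(\tn{\xi}_\sigma+Y).
\]
So $\tn{\xi}_\sigma\lesssim Y$, which proves \eqref{weighted}. Estimate \eqref{product} follows from \eqref{identities}, \eqref{Lbound}, and the Cauchy--Schwarz inequality.
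\end{proof}

\begin{theorem}\label{thm:flux}
Let $\zeta\in H^2(\Omega)\cap H^1_0(\Omega)$ and $D:=(S_h^*-S^*)A^*\zeta$. For every nonempty union $\Sigma$ of boundary edges,
\begin{equation}\label{local}
\|D\|_{0,\Sigma}\lesssim h^{3/2}\big\|(h+\dist(\cdot,\Sigma))^{-1}\nabla^2\zeta\big\|_{0,\Omega},
\end{equation}
with a constant independent of $\Sigma$ and $\zeta$. Moreover,
\begin{gather}
\|D\|_{0,\Gamma}+h^{-3/4}\|D\|_{-3/4,\Gamma}\lesssim\eta_h(\zeta),\label{negative}\\
\|(S_h-S)v\|_{0,\Omega}\lesssim h^{s+1/2}\|v\|_{s,\Gamma}\qquad(v\in H^s(\Gamma),\ s=0,1).\label{Sh}
\end{gather}
\end{theorem}

\begin{proof}
\emph{Step 1: the part of $D$ outside $U_h$.} Let $\sigma:=h+\dist(\cdot,\Sigma)$, and let $Y$ be the right-hand side of \eqref{local}. Since $\sigma\lesssim1$, we have $h^{3/2}|\zeta|_{2,\Omega}\lesssim Y$. By \eqref{adjh} with $w=A^*\zeta$, we have $D=N_h\zeta_h+\epsilon\partial_n\zeta$, and $\tn{\zeta_h}\lesssim|\zeta|_{2,\Omega}$ by coercivity. Thus $\|\zeta_h\|_{\infty,\Gamma}\lesssim h^{-1/2}\|\zeta_h\|_{0,\Gamma}\lesssim|\zeta|_{2,\Omega}$. Now $N_h\zeta_h-\beta^-\zeta_h\in U_h$, and $\beta^-$ is Lipschitz on each side. Therefore
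\begin{equation}\label{nonpoly}
\|(I-\Pi_h)N_h\zeta_h\|_{0,\Gamma}+h^{1/2}\|(I-\Pi_h)N_h\zeta_h\|_{\infty,\Gamma}\lesssim h^{3/2}|\zeta|_{2,\Omega}.
\end{equation}
Together with \eqref{osc}, this gives $\|D-\Pi_hD\|_{0,\Sigma}\lesssim Y$.

\emph{Step 2: the part in $U_h$.} Put $a:=\|\Pi_hD\|_{0,\Sigma}$. On the reference triangle, fix a smooth nonnegative function that vanishes near two edges but not identically on the third. For $E\subset\Sigma$, map it affinely to the triangle containing $E$, so that the third edge goes to $E$. Multiply it by $\Pi_hD|_E$, extended constantly in the normal direction. The sum $W$ of these functions is smooth on $\overline\Omega$ and vanishes on $\Gamma\setminus\Sigma$. On its support $\sigma\le2h$. By scaling,
\[
a^2\lesssim\langle\Pi_hD,W\rangle_\Gamma,\qquad\|W\|_{0,\Gamma}\lesssim a,\qquad\|W\|_{n,\Omega}\lesssim h^{1/2-n}a\quad(n\le2).
\]
Let $\psi:=S(W|_\Gamma)$. Then $\psi_0:=\psi-W\in H^2(\Omega)\cap H^1_0(\Omega)$ solves $A\psi_0=-AW$, and $\|\psi_0\|_{1,\Omega}\lesssim\|W\|_{1,\Omega}$.

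We need a weighted bound for $\nabla^2\psi_0$; compare \cite[Lemma 2.2]{PW}. There is a smooth $\tilde\sigma\simeq\sigma$ with $|\nabla^n\tilde\sigma|\lesssim\sigma^{1-n}$. Indeed, one can take the regularized distance \cite[Chapter VI]{Stein} from $(x,h)\in\mathbb{R}^3$ to $\Sigma\times\{0\}$. The $H^2$ estimate for $A$, applied to $\tilde\sigma\psi_0$, yields
\[
\|\sigma\nabla^2\psi_0\|_{0,\Omega}\lesssim\|\sigma AW\|_{0,\Omega}+\|\psi_0\|_{1,\Omega}+\|\sigma^{-1}\psi_0\|_{0,\Omega}\lesssim h^{-1/2}a,
\]
where we used $\sigma\ge\rho$ and Hardy's inequality. Hence $\|\sigma\nabla^2\psi\|_{0,\Omega}\lesssim h^{-1/2}a$. Since $\langle D,W\rangle_\Gamma=(e_\psi,A^*\zeta)_\Omega$, estimate \eqref{product} gives $|\langle D,W\rangle_\Gamma|\lesssim Ya$. With Step 1 we arrive at $a^2\lesssim Ya$, and \eqref{local} follows.

For $\Sigma=\Gamma$ we obtain $\|D\|_{0,\Gamma}\lesssim\eta_h(\zeta)\lesssim h^{1/2}\|A^*\zeta\|_{0,\Omega}$. Passing to adjoints proves \eqref{Sh} for $s=0$.

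\emph{Step 3: smoother boundary data.} Let $s\in\{3/4,1\}$ and $v\in H^s(\Gamma)$. Harmonic extension is bounded from $H^s(\Gamma)$ to $H^{s+1/2}(\Omega)$, see \cite{JK}. So $v$ is the trace of some $W$ with $\|W\|_{s+1/2,\mathbb{R}^2}\lesssim\|v\|_{s,\Gamma}$. Let $W^h$ be the part of $W$ with Fourier frequencies of modulus at most $1/h$, and let $\psi:=S(W^h|_\Gamma)$. The multiplicative trace inequality and $H^2$ regularity give
\begin{equation}\label{smooth}
\|v-W^h\|_{0,\Gamma}\lesssim h^s\|v\|_{s,\Gamma},\qquad\|\psi\|_{2,\Omega}\lesssim\|W^h\|_{2,\Omega}\lesssim h^{s-3/2}\|v\|_{s,\Gamma}.
\end{equation}
For $s=1$ we write $(S_h-S)v=e_\psi+(S_h-S)(v-W^h)$. Then \eqref{Sh} follows from \eqref{weighted}, \eqref{smooth}, and the case $s=0$.

Let $s=3/4$. For a function $F$ on $\mathbb{R}^2$, we have $\|\rho\nabla^2S(F|_\Gamma)\|_{0,\Omega}\lesssim\|F\|_{1,\mathbb{R}^2}$ by interior regularity, and $\|\nabla^2S(F|_\Gamma)\|_{0,\Omega}\lesssim\|F\|_{2,\mathbb{R}^2}$. Interpolation gives
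\[
\|\rho^{3/4}\nabla^2\psi\|_{0,\Omega}\lesssim\|W^h\|_{5/4,\mathbb{R}^2}\lesssim\|v\|_{3/4,\Gamma}.
\]
Now take the weight $\sigma:=h^{1/4}(h+\rho)^{3/4}$. The last estimate and \eqref{smooth} give $\|\sigma\nabla^2\psi\|_{0,\Omega}\lesssim h^{1/4}\|v\|_{3/4,\Gamma}$, while $\|\sigma^{-1}\nabla^2\zeta\|_{0,\Omega}=h^{-3/2}\eta_h(\zeta)$. By \eqref{product},
\[
|\langle D,v\rangle_\Gamma|\le|(e_\psi,A^*\zeta)_\Omega|+\|D\|_{0,\Gamma}\|v-W^h\|_{0,\Gamma}\lesssim h^{3/4}\eta_h(\zeta)\|v\|_{3/4,\Gamma}.
\]
This proves \eqref{negative}.
\end{proof}

We compare $u_h$ with the discrete control that the exact state would produce:
\[
\tilde g_h:=-\frac1\omega S_h^*(y-y^d),\qquad\tilde u_h:=\cP_h\tilde g_h .
\]
Note that $\omega(g-\tilde g_h)$ is the function $D$ of Theorem \ref{thm:flux} for $\zeta=z$. The following variant of the testing argument in \cite{Hinze,BHY} covers both discretizations.

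\begin{lemma}\label{lem:close}
We have $2\omega\|u_h-\tilde u_h\|_{0,\Gamma}^2+\|y-y_h\|_{0,\Omega}^2\le\|y-y_h(\tilde u_h)\|_{0,\Omega}^2$.
\end{lemma}

\begin{proof}
Since $\cP_h$ is the projection onto a closed convex set, \eqref{opth} gives
\begin{align*}
\omega\|u_h-\tilde u_h\|_{0,\Gamma}^2&\le\omega\langle g_h-\tilde g_h,u_h-\tilde u_h\rangle_\Gamma=(y-y_h,y_h-y_h(\tilde u_h))_\Omega\\
&\le-\tfrac12\|y-y_h\|_{0,\Omega}^2+\tfrac12\|y-y_h(\tilde u_h)\|_{0,\Omega}^2 .\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:control}
Let Assumption \ref{ass:data} hold and let the meshes be quasi-uniform. For both control discretizations,
\[
\|u-u_h\|_{0,\Gamma}+\|y-y_h\|_{0,\Omega}\lesssim\eta_h(z)+h^{3/2}.
\]
If Assumption \ref{ass:t} holds as well, then
\[
\|u-u_h\|_{0,\Gamma}+\|y-y_h\|_{0,\Omega}\lesssim\mu(h).
\]
\end{theorem}

\begin{proof}
Let $\bar g$ be the edgewise mean of $g$. Let $g^c\in U_h$ be the continuous function whose value at each node is the mean of $g$ over the two adjacent edges. By \eqref{osc},
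\[
\|g-\bar g\|_{0,\Gamma}+\|g-g^c\|_{0,\Gamma}+h|g^c|_{1,\Gamma}\lesssim h^{1/2}|z|_{2,\{\rho<h\}}\lesssim\eta_h(z).
\]
Since $\cP\bar g=\cP_h\bar g$, estimate \eqref{negative} implies
\begin{equation}\label{utilde}
\|u-\tilde u_h\|_{0,\Gamma}\le\|g-\bar g\|_{0,\Gamma}+\|\bar g-\tilde g_h\|_{0,\Gamma}\lesssim\eta_h(z).
\end{equation}
The function $w:=\cP g^c$ satisfies $\|u-w\|_{0,\Gamma}+h|w|_{1,\Gamma}\lesssim\eta_h(z)$. We split
\[
y-y_h(\tilde u_h)=S(u-\tilde u_h)+(S-S_h)(\tilde u_h-w)+(S-S_h)w+\big(y(0)-y_h(0)\big).
\]
The two middle terms are bounded by \eqref{Sh}, and the last is $O(h^2)$ by \eqref{weighted}. Lemma \ref{lem:close} therefore gives
\begin{equation}\label{reduction}
\|u_h-\tilde u_h\|_{0,\Gamma}+\|y-y_h\|_{0,\Omega}\lesssim\|S(u-\tilde u_h)\|_{0,\Omega}+h^{1/2}\eta_h(z)+h^{3/2}.
\end{equation}
The first assertion follows from \eqref{utilde} and \eqref{reduction}, and the second from Lemma \ref{lem:reg}.
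\end{proof}

By \eqref{reduction}, a better estimate for the state requires cancellation in $S(u-\tilde u_h)$. Put $e:=\tilde g_h-g$ for the variational discretization and $e:=\Pi_h\tilde g_h-g$ for the full one. Then $\tilde u_h=\cP_h(g+e)$. Under Assumption \ref{ass:t},
\begin{equation}\label{e}
\|e\|_{0,\Gamma}+h^{-3/4}\|e\|_{-3/4,\Gamma}\lesssim\mu(h).
\end{equation}
This follows from \eqref{negative} and Lemma \ref{lem:reg}, because $\tilde g_h-\Pi_h\tilde g_h$ is orthogonal to $U_h$ and is $O(h^{3/2})$ in $L^2(\Gamma)$ by \eqref{nonpoly}. Thus $e$ has the required cancellation, but the nonlinear map $\cP_h$ may destroy it. A pointwise bound locates the edges where this can happen.

\begin{lemma}\label{lem:point}
Let $0<\gamma_0<1$. Suppose that $\nu_r(z;x)\lesssim r^{\gamma_0}$ for all small $r$ and all $x$ in a relatively open set $O\subset\Gamma$. Then, for all edges $E$ in a fixed compact subset of $O$,
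\[
\|e\|_{\infty,E}+\|u-\tilde u_h\|_{\infty,E}\lesssim h^{\gamma_0}.
\]
\end{lemma}

\begin{proof}
By \eqref{osc} and Campanato's criterion, $\|g-\bar g\|_{\infty,E}\lesssim h^{\gamma_0}$. Estimate \eqref{local} with $\Sigma=E$ gives $\|g-\tilde g_h\|_{0,E}\lesssim h^{1/2}\nu_h(z;x)$ for $x\in E$. Hence $\|\tilde g_h-\bar g\|_{0,E}\lesssim h^{1/2+\gamma_0}$. An inverse inequality and \eqref{nonpoly} now give
\[
\|\Pi_h\tilde g_h-\bar g\|_{\infty,E}+\|\tilde g_h-\bar g\|_{\infty,E}\lesssim h^{\gamma_0},
\]
which bounds $e$. It remains to show that $\|\tilde u_h-\cP\bar g\|_{\infty,E}\lesssim h^{\gamma_0}$. For the variational discretization this holds since $\cP$ is pointwise nonexpansive. For the full discretization, the function $\tilde u_h-\cP\bar g$ is affine on $E$ with $L^2(E)$ norm at most $\|\tilde g_h-\bar g\|_{0,E}$, and we use the inverse inequality again.
\end{proof}

\begin{theorem}\label{thm:state}
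Let Assumptions \ref{ass:data}, \ref{ass:t}, and \ref{ass:contact} hold and let the meshes be quasi-uniform. For both control discretizations,
\[
\|y-y_h\|_{0,\Omega}+\|u_h-\tilde u_h\|_{0,\Gamma}\lesssim h^{1/2}\mu(h).
\]
\end{theorem}

\begin{proof}
By \eqref{reduction} it suffices to show that $|\langle\tilde u_h-u,\phi\rangle_\Gamma|\lesssim h^{1/2}\mu(h)$ for $\phi=S^*w$ with $\|w\|_{0,\Omega}=1$. For such $\phi$, the three norms on the left of \eqref{trace} are bounded.

Let $I:=\{u_a<g<u_b\}$, and let $Z'$ be the set of points of $Z$ that are not vertices. Define
\[
\vartheta:=1_I\min\{1,h^{-3/4}\dist(\cdot,Z')\},\qquad R:=\tilde u_h-u-\vartheta e,
\]
with $\vartheta=1_I$ if $Z'$ is empty. Without bounds, $\vartheta=1$ and $R=0$.

\emph{Step 1: the linear part.} On each open side, $\vartheta$ is continuous. It is piecewise constant apart from a bounded number of linear ramps of width $h^{3/4}$. A ramp of height one and width $\delta$ has $H^{3/4}$ seminorm $O(\delta^{-1/4})$. So $\vartheta|_{\Gamma_i}$ has an extension $\vartheta_i$ to $\Gamma$ with $|\vartheta_i|\le1$ and $\|\vartheta_i\|_{3/4,\Gamma}\lesssim h^{-3/16}$.

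Let $\phi_i:=1_{\Gamma_i}\phi$, and let $\phi_i^h$ be its Fourier sum, with respect to arc length, up to frequency $1/h$. Since $\|\phi_i\|_{1/2,\Gamma}\lesssim1$,
\[
\|\phi_i-\phi_i^h\|_{0,\Gamma}\lesssim h^{1/2},\qquad\|\phi_i^h\|_{3/4,\Gamma}\lesssim h^{-1/4},\qquad\|\phi_i^h\|_{\infty,\Gamma}\lesssim|\ln h|^{1/2}.
\]
Consequently $\|\vartheta_i\phi_i^h\|_{3/4,\Gamma}\lesssim h^{-1/4}+|\ln h|^{1/2}h^{-3/16}\lesssim h^{-1/4}$. Using $\vartheta\phi=\sum_i\vartheta_i\phi_i$ and \eqref{e}, we obtain
\[
|\langle\vartheta e,\phi\rangle_\Gamma|\le\sum_i\Big(\|e\|_{0,\Gamma}\|\phi_i-\phi_i^h\|_{0,\Gamma}+\|e\|_{-3/4,\Gamma}\|\vartheta_i\phi_i^h\|_{3/4,\Gamma}\Big)\lesssim h^{1/2}\mu(h).
\]

\emph{Step 2: the remainder.} Let Assumption \ref{ass:contact}(ii) hold. We claim that
\begin{equation}\label{good}
R=0\text{ on }E\qquad\text{if }\ \min_Ed>\|e\|_{\infty,E}\ \text{ and }\ \dist(E,Z')\ge h^{3/4}.
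\end{equation}
On such an edge, $g$ and $g+e$ both lie strictly between the bounds, or both lie beyond the same bound. Recall that $g+e\in U_h$ for the full discretization. In the first case $u=g$, $\tilde u_h=g+e$, and $\vartheta=1$. In the second case $u$ and $\tilde u_h$ are both equal to that bound, and $\vartheta=0$. This proves \eqref{good}.

Lemmas \ref{lem:reg} and \ref{lem:point} give $\|e\|_{\infty,\Gamma}\lesssim h^\gamma\to0$. Hence, for small $h$, the function $R$ vanishes outside any fixed neighborhood of $Z$. Since $m<2$, we can choose $p$ in Lemma \ref{lem:contact} so large that
\[
\Big(1-\frac2p\Big)+\Big(1-\frac1p\Big)b\ge\frac32,\qquad\text{where }b:=\min\Big\{\frac34,\frac{1-2/p}{m}\Big\}.
\]
Let $x_0\in Z$. By Lemmas \ref{lem:contact} and \ref{lem:point}, $|e|+|R|\lesssim h^{\gamma_0}$ on a fixed arc $O$ around $x_0$.

In case (a) of Lemma \ref{lem:contact}, the growth condition on $d$ and \eqref{good} show that $R|_O$ is supported within distance $Ch^b$ of $x_0$. Therefore
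\[
|\langle R,\phi\rangle_O|\lesssim h^{1-2/p}\,h^{b(1-1/p)}\|\phi\|_{L^p(\Gamma)}\lesssim h^{3/2}.
\]
In case (b) we have $x_0\notin Z'$ and $d\gtrsim r_j^{\gamma_0}$, so $R|_O$ is supported in $\{r_j\le Ch\}$. Therefore
\[
|\langle R,\phi\rangle_O|\lesssim h^{\lambda_j-1}\|r_j^{1/2}\|_{0,\Gamma\cap\{r_j\le Ch\}}\|r_j^{-1/2}\phi\|_{0,\Gamma}\lesssim h^{\lambda_j}.
\]
Both bounds are at most $Ch^{1/2}\mu(h)$, and $Z$ is finite.
\end{proof}

\subsection{Discussion of Theorems \ref{thm:control} and \ref{thm:state}}

For $y^d\in L^2(\Omega)$, dominated convergence gives $\eta_h(z)=o(h^{1/2})$. On quasi-uniform meshes, Theorem \ref{thm:control} therefore contains the rate of \cite{BHY}, without the additional $L^2$ estimate assumed there.

Example 1 of \cite{BHY} is smooth, unconstrained, and posed on the unit square. Our theorems give the orders $1$ and $3/2$. The orders reported there for $\epsilon=1$ on the finest mesh are $1.00$ and $1.52$. For the control, Theorem \ref{thm:control} gives every order below $5/6$ in their Example 2, and the order $7/10$ in their Example 3. In the latter example Theorem \ref{thm:state} gives the order $6/5$ for the state if Assumption \ref{ass:contact} holds, which we have not verified. Our constants depend on $\epsilon$, so the theorems do not describe the preasymptotic behavior for small diffusion.

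\section{Lower bounds}\label{sec:lower}

In this section $\epsilon=\omega=1$, $\beta=0$, and $\alpha=0$.

We use the following meshes. Let $H$ be a function on $\overline\Omega$ with $0<H\le h$ and Lipschitz constant at most one. Start from a fixed triangulation. Split every triangle $T$ with $\diam T>\min_TH$ into four congruent ones, and repeat until no such triangle remains. We call the resulting triangles \emph{cells}. Comparing a cell with its parent shows that $H/4\le\diam T\le H$ on $T$. In particular, cells that touch have comparable sizes. Now join the barycenter of each cell to all cell vertices on its boundary. This gives a conforming triangulation $\cT(H)$ with $h_K\simeq H$ on $K$. The constants here, and the shape regularity, do not depend on $H$.

\begin{lemma}\label{lem:inverse}
Let $H\simeq h$. Let $E$ be a boundary edge of $\cT(H)$ that contains no vertex of $\Omega$, and let $\Omega_E:=\Omega\cap B(x_E,3h)$, where $x_E$ is the midpoint of $E$. If $w_h$ is the LDG solution with source $F$ and boundary datum $v\in U_h$, then for every affine function $\ell$,
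\[
\|v-\ell\|_{0,E}\lesssim h^{-1/2}\|w_h-\ell\|_{0,\Omega_E}+h^{3/2}\|F\|_{0,\Omega_E}.
\]
\end{lemma}

\begin{proof}
The method reproduces affine functions, so we may take $\ell=0$. Let $T$ be the cell and $K\subset T$ the triangle containing $E$. Then $E$ is the only boundary edge of $T$. Let $\phi$ vanish outside $T$, and let it be the extension of $v|_E$ that is constant in the normal direction on $T$.

Every triangle with a boundary edge has its other two edges inside its own cell. Hence $N_h\phi=0$ on $\Gamma\setminus E$. On $\partial K$, the function $\phi$ has a jump only on $E$. Testing the definition of $\cL\jump{\phi}$ with $1_K\cL\jump{\phi}$ and using $\partial_n\phi=0$ on $E$, we find
\[
\langle v,N_h\phi\rangle_\Gamma=\tau\|v\|_{0,E}^2+\|\cL\jump{\phi}\|_{0,K}^2\gtrsim h^{-1}\|v\|_{0,E}^2 .
\]
On the other hand, $\|\phi\|_{0,\Omega}+h\tn{\phi}\lesssim h^{1/2}\|v\|_{0,E}$. By \eqref{primal}, \eqref{coercive}, and inverse inequalities,
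\[
\langle v,N_h\phi\rangle_\Gamma=B(w_h,\phi)-(F,\phi)_\Omega\lesssim\big(h^{-3/2}\|w_h\|_{0,\Omega_E}+h^{1/2}\|F\|_{0,\Omega_E}\big)\|v\|_{0,E}.\qedhere
\]
\end{proof}

\subsection{Example 1: the rates are attained}

Place a vertex with the largest angle at the origin. Then $\Omega$ lies in the sector $\{0<\varphi<\theta\}$ and coincides with it for $r<3r_0$, say. Let $\chi(r)$ be smooth, equal to one for $r\le r_0$, and zero for $r\ge2r_0$. Set
\[
z:=\chi r^\lambda\sin(\lambda\varphi),\qquad y:=-\lambda\chi r^{\lambda-1}\frac{\cos((\lambda-1)(\varphi-\theta/2))}{\sin(\theta/2)},\qquad f:=-\Delta y,\qquad y^d:=y+\Delta z .
\]
Both $y$ and $z$ are harmonic for $r<r_0$. Hence $f\in C^\infty(\overline\Omega)$ and $y^d\in H^1(\Omega)\cap L^\infty(\Omega)$. Moreover, $u:=y|_\Gamma=-\lambda\chi r^{\lambda-1}=\partial_nz$. Thus \eqref{opt} holds whenever $u_a<\min u$ and $u_b>\max u$, and then $Z$ is empty. On a rectangle, $y$, $z$, and the data are smooth. We fix $t\in(1/2,1)$ as in Assumption \ref{ass:t}.

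\begin{theorem}\label{thm:sharp}
Let $\Omega$ be any convex polygon, and take the above data and bounds. There is a quasi-uniform family of meshes on which, for both control discretizations,
\[
\|u-u_h\|_{0,\Gamma}\simeq\mu(h),\qquad\|y-y_h\|_{0,\Omega}\simeq h^{1/2}\mu(h).
\]
If $\theta>2\pi/3$, this holds for every quasi-uniform family.
\end{theorem}

\begin{proof}
Only the lower bounds remain to be shown. Without control bounds the two discretizations coincide, since $g_h,\tilde g_h\in U_h$ for $\beta=0$. In this case Lemma \ref{lem:point} and Theorem \ref{thm:state} give
\begin{equation}\label{uniform}
\|u-\tilde u_h\|_{\infty,\Gamma}\lesssim h^\gamma,\qquad\|u_h-\tilde u_h\|_{0,\Gamma}\lesssim h^{1/2}\mu(h).
\end{equation}
By an inverse inequality, $u_h\to u$ uniformly. So for small $h$ the same $u_h$ solves the discrete problem with bounds, and we may ignore them.

\emph{Step 1: $\lambda<3/2$.} The triangle that contains the first edge on $\{\varphi=0\}$ also contains a sector $\{r<ch,\ 0<\varphi<c\}$, with $c>0$ independent of $h$. On that edge and that sector, $u$ and $y$ are homogeneous of degree $\lambda-1\in(0,1)$, while $u_h$ and $y_h$ are affine. Scaling gives the lower bounds $h^{\lambda-1/2}$ and $h^\lambda$.

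\emph{Step 2: meshes and a test function for $\lambda\ge3/2$.} We leave the mesh coarse only in a row of discs close to $\Gamma$. We then test with a harmonic function whose Hessian nearly equals that of $z$ on these discs.

Let $L\ge2$ be a large number, fixed in Step 3, and let $h$ be small depending on $L$. In Steps 2 and 3, the hidden constants are independent of $L$ until it is fixed. Identify $x$ with $x_1+ix_2$ and put
\[
\kappa:=\frac1{Lh},\qquad a_k:=\frac{2\pi k+i}{\kappa}\quad(k\in\mathbb{N},\ L\le k\le r_0\kappa/8),\qquad H:=\max\Big\{\frac{h}{L^2},\ h-\dist(\cdot,\{a_k\})\Big\}.
\]
We use $\cT_h=\cT(H)$, which is quasi-uniform for fixed $L$. The discs $B(a_k,h)$ are disjoint and lie in $\Omega\cap\{r<r_0\}$. Let $M:=1$ if $\lambda>3/2$, and $M:=(\ln\kappa)^{1/2}$ if $\lambda=3/2$. Then
\begin{equation}\label{Q}
\sum_kh^4|a_k|^{2\lambda-4}\simeq h^4\kappa M^2=:Q^2,\qquad\frac{h}{L^2}\,\frac{M}{\kappa^{1/2}}=\frac QL .
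\end{equation}
Define
\[
\psi:=\operatorname{Im}\Psi,\qquad\Psi(x):=-\lambda(\lambda-1)\kappa^{-2}(x+i/\kappa)^{\lambda-2}\exp(1+i\kappa x).
\]
This function is harmonic and smooth on $\overline\Omega$, and
\begin{equation}\label{psi}
|\nabla^n\psi|\lesssim\kappa^{n-2}\Phi\quad(n\le3),\qquad\Phi:=(r+1/\kappa)^{\lambda-2}\exp(-\kappa x_2).
\end{equation}
We have $\exp(1+i\kappa a_k)=1$, $\kappa h=1/L$, and $\kappa|a_k|\ge L$. Hence, on $B(a_k,h)$, both $\Psi''$ and $(x^\lambda)''$ are of the form
\begin{equation}\label{match}
\lambda(\lambda-1)a_k^{\lambda-2}\big(1+O(1/L)\big).
\end{equation}
Recall that $z=\operatorname{Im}x^\lambda$ on these discs.

Let $\varpi:=1+\kappa x_2$, so that $\varpi/\kappa$ is a weight. The integral of $\varpi^{-2}$ over the upper half circle of radius $r$ is at most $C\min\{r,1/\kappa\}$. Both $\varpi\Phi$ and $\varpi^{-1}|\nabla^2z|$ are at most $C\varpi^{-1}(1+r^{\lambda-2})$, so their $L^2(\Omega)$ norms are at most $CM\kappa^{-1/2}$. We use this outside the discs, where $H=h/L^2$. On the discs we use $\varpi\simeq1$, $H\le h$, $\Phi\simeq|a_k|^{\lambda-2}$, and \eqref{match}. With \eqref{Q} we obtain
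\begin{equation}\label{sizes}
\|\varpi H\Phi\|_{0,\Omega}\lesssim Q,\qquad\|\varpi^{-1}H\nabla^2(z-\psi)\|_{0,\Omega}\lesssim Q/L .
\end{equation}

\emph{Step 3: the control.} Let $\xi:=\psi_h-I_h\psi$. Lemma \ref{lem:weight} needs only shape regularity. With \eqref{psi} and \eqref{sizes} it gives $\tn{e_\psi}_\varpi\lesssim Q$, and hence $\tn{\xi}\lesssim Q$. Since $\psi-I_h\psi=\xi-e_\psi$, the identities \eqref{identities} yield
\[
\langle u-\tilde u_h,\psi\rangle_\Gamma=(e_\psi,A^*z)_\Omega=\Lambda(e_\psi,z)=-B(e_\psi,e_\psi)+\cR(\xi+e_\psi,\psi)+\Lambda(e_\psi,z-\psi).
\]
By \eqref{Rbound} with $n=3$, the second term on the right is at most $CQ\|H^2\nabla^3\psi\|_{0,\Omega}\lesssim h\kappa Q^2=Q^2/L$ in modulus. By \eqref{Lbound} and \eqref{sizes}, so is the third.

For the first term, let $K_k$ be a triangle containing $a_k$. It lies in the closure of $B(a_k,h)$ and has diameter $\simeq h$. On it, $\nabla\psi_h$ is constant. By \eqref{match}, the Hessian of $\psi$ is constant up to a relative error $O(1/L)$. For large $L$ we therefore have
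\[
B(e_\psi,e_\psi)\gtrsim\sum_k\inf_{\mathbf c\in\mathbb{R}^2}\|\nabla\psi-\mathbf c\|_{0,K_k}^2\gtrsim\sum_kh^4|a_k|^{2\lambda-4}\gtrsim Q^2 .
\]
Now fix $L$ so large that $|\langle u-\tilde u_h,\psi\rangle_\Gamma|\gtrsim Q^2$. By \eqref{psi}, $\|\psi\|_{0,\Gamma}\lesssim\kappa^{-2}M$. Hence
\[
\|u-\tilde u_h\|_{0,\Gamma}\gtrsim h^4\kappa^3M=hM/L^3\simeq\mu(h).
\]
By \eqref{uniform}, the same lower bound holds for $\|u-u_h\|_{0,\Gamma}$.

\emph{Step 4: the state.} Let $E$ be a boundary edge at distance at least $4h$ from the vertices. Choose an affine $\ell$ with $\|y-\ell\|_{0,\Omega_E}+h^{1/2}\|u-\ell\|_{0,E}\lesssim h^2|y|_{2,\Omega_E}$. Lemma \ref{lem:inverse} and $f=-\Delta y$ give
\[
\|u-u_h\|_{0,E}\lesssim h^{-1/2}\|y-y_h\|_{0,\Omega_E}+h^{3/2}|y|_{2,\Omega_E}.
\]
Since $|\nabla^2y|\lesssim r^{\gamma-2}$, we have $|y|_{2,\Omega\cap\{r>h\}}\lesssim h^{\gamma-1}$. The remaining edges have total length $O(h)$, and on them we use \eqref{uniform}. Summing squares, we get
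\[
\mu(h)\lesssim\|u-u_h\|_{0,\Gamma}\lesssim h^{-1/2}\|y-y_h\|_{0,\Omega}+h^{\gamma+1/2}+h^{1/2}\mu(h).
\]
Here $\gamma=1/2$ if $\lambda=3/2$, and $\gamma>1/2$ if $\lambda>3/2$. In both cases the last two terms are $o(\mu(h))$, which proves the lower bound for the state.
\end{proof}

\subsection{Example 2: degenerate contact}

If $g$ coincides with a bound on an arc, the projection cuts off one sign of the oscillating flux error. The gain for the state can then be lost.

\begin{theorem}\label{thm:degenerate}
Let $\Omega=(0,1)^2$, $f=0$, $u_a=0$, $u_b=1$, and $\cT_h=\cT(H)$ with $H\equiv h$. Let $t\in[0,1)$, $t\ne1/2$, and $\delta>0$. Then there is $y^d\in H^t(\Omega)$, bounded if $t>1/2$, such that for both control discretizations neither $\|u-u_h\|_{0,\Gamma}$ nor $\|y-y_h\|_{0,\Omega}$ is $O(h^{t+1/2+\delta})$.
\end{theorem}

For $t<1/2$, this shows that the exponent $t+1/2$ in Theorem \ref{thm:control} is optimal for both variables. Letting $t$ decrease to $1/2$ shows that, without a condition on the active set, the order $3/2$ in the table of the introduction cannot be replaced by any order above one.

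\begin{proof}
We may assume $\delta\le\min\{1/2,1-t\}$. Let $X$ be the kernel of $S^*$ in $H^t(\Omega)$ if $t<1/2$, and in $H^t(\Omega)\cap L^\infty(\Omega)$ if $t>1/2$. It is a Banach space. For $y^d\in X$, the solution of \eqref{opt} is $u=g=0$, $y=0$.

Let $\Gamma_0:=[1/4,3/4]\times\{0\}$. Let $v_h\in\Uadh$ take the values $0$ and $1$ alternately on the edges in $\Gamma_0$, and vanish elsewhere. Put $w_h:=S_hv_h$. By \eqref{Sh}, the operators $S_h$ are uniformly bounded, so $\|w_h\|_{0,\Omega}\lesssim1$.

\emph{Step 1: a lower bound for the error.} Testing the discrete variational inequality with $v_h$ gives $\langle u_h,v_h-u_h\rangle_\Gamma+(y_h-y^d,w_h-y_h)_\Omega\ge0$. Hence
\[
(y^d,w_h)_\Omega\le\int_{\Gamma_0}u_h\,ds+C\|y_h\|_{0,\Omega}.
\]
Let $\zeta:=x_2\chi_0$, where $\chi_0\ge0$ is smooth, equals one on $\Gamma_0$, and vanishes near the other three sides. Then $S^*(-\Delta\zeta)=\chi_0|_\Gamma$. Using $u_h\ge0$, \eqref{Sh}, and Theorem \ref{thm:control}, we get
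\[
\int_{\Gamma_0}u_h\,ds\le(Su_h,-\Delta\zeta)_\Omega\lesssim\|y_h\|_{0,\Omega}+h^{1/2}\mu(h).
\]
By the restriction on $\delta$, it follows that
\begin{equation}\label{deg}
(y^d,w_h)_\Omega\le C\big(\|y_h\|_{0,\Omega}+h^{t+1/2+\delta}\big).
\end{equation}

\emph{Step 2: $w_h$ is far from harmonic.} For an interior edge $F$, let $J_F:=\|\jump{w_h}\|_{\infty,F}+h\|\jump{\nabla_hw_h}\|_{\infty,F}$. Let $E,E'\subset\Gamma_0$ be adjacent edges, and let $\ell$ be the affine function that equals $w_h$ on the triangle containing $E$. Passing from triangle to triangle, we see that $|w_h-\ell|\lesssim\sum_FJ_F$ on $\Omega_E\cup\Omega_{E'}$. The sum runs over the interior edges that meet this set. Since $v_h$ jumps by one between $E$ and $E'$, Lemma \ref{lem:inverse} gives
\[
h^{1/2}\lesssim\|v_h-\ell\|_{0,E\cup E'}\lesssim h^{1/2}\sum_FJ_F .
\]
Let $\mathcal F$ be the set of interior edges within distance $3h$ of $\Gamma_0$. It has $O(1/h)$ elements. Summing over all pairs $E,E'$ gives $\sum_{F\in\mathcal F}J_F\gtrsim1/h$.

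Take pairwise disjoint discs $B_F$ of radius $ch$ about the midpoints of the edges $F\in\mathcal F$, each contained in the two triangles at $F$. For $\zeta_F\in C_c^\infty(B_F)$,
\[
(\Delta\zeta_F,w_h)_\Omega=\int_F\big(\jump{w_h}\cdot\nabla\zeta_F-\jump{\nabla_hw_h}\,\zeta_F\big)\,ds .
\]
This functional vanishes only if both jumps do. By scaling and norm equivalence on the three-dimensional space of jumps, we can choose $\zeta_F$ with $|\nabla^n\zeta_F|\lesssim h^{2-n}$ for $n\le3$ and $(\Delta\zeta_F,w_h)_\Omega\gtrsim h^2J_F$.

The function $\phi_h:=\sum_{F\in\mathcal F}\Delta\zeta_F$ lies in $X$ and satisfies
\[
\|\phi_h\|_{\infty,\Omega}\lesssim1,\qquad\|\phi_h\|_{0,\Omega}\lesssim h^{1/2},\qquad\|\phi_h\|_{1,\Omega}\lesssim h^{-1/2},\qquad(\phi_h,w_h)_\Omega\gtrsim h .
\]
Thus $\|\phi_h\|_X\lesssim h^{1/2-t}$, and the functional $(\cdot,w_h)_\Omega$ has norm at least $ch^{t+1/2}$ on $X$.

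\emph{Step 3: conclusion.} By the uniform boundedness principle, there is $y^d\in X$ such that $h^{-t-1/2-\delta}|(y^d,w_h)_\Omega|$ is unbounded along a sequence $h\to0$. After a possible change of the sign of $y^d$, the expression without the modulus is unbounded above. By \eqref{deg}, $\|y-y_h\|_{0,\Omega}=\|y_h\|_{0,\Omega}$ is not $O(h^{t+1/2+\delta})$. The assertion for the control follows from $\|y_h\|_{0,\Omega}\lesssim\|u_h\|_{0,\Gamma}$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For fixed diffusion, quasi-uniform meshes, and $y^d\in H^t(\Omega)$ with $t>1/2$, the piecewise linear LDG method approximates the optimal control with order $\min\{1,\pi/\theta-1/2\}$, with a factor $|\ln h|^{1/2}$ at $\theta=2\pi/3$. Under Assumption \ref{ass:contact} the state gains half an order. Neither estimate can be improved on this class of meshes, and the gain can fail without a condition on the active set. The analysis uses convexity and does not track the dependence on $\epsilon$. Nonconvex domains and the convection-dominated regime are not covered.

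\end{document}
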